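# Streaming Bandwidth Fee Mechanisms with Public Coins: A Tight $k/\ln k$ Bound in the Capacity-Limited Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandwidth fee mechanism (BFM), introduced by Fassman, Kelkar, Marsh and Wu, a planner assigns each transaction to a source and $k$ attesters. These are chosen among $m$ validators with private costs and capacities. Their greedy-route mechanism routes transactions as they arrive and is incentive compatible for individual users and validators. When capacity is the bottleneck, it approximates the optimal throughput within a factor $2k+1$.

We ask how far this factor can be improved by a *streaming* mechanism, which commits to routes after each transaction or each batch of fixed size. The following results are for linear costs and a base fee that covers the reward of a route. Ratios allow an additive loss independent of the players' types, and $o(1)$ refers to $k\to\infty$.

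- If a streaming BFM is incentive compatible for every outcome of its coins, its ratio is at least $(1-o(1))(1-k/m)\,k/\ln k$. This covers all deterministic streaming mechanisms and arbitrary payment and reward rules.
- A posted-price mechanism in this class has ratio $(1+o(1))\,k/\ln k$. The bound is therefore tight, including its leading constant, when $m/k\to\infty$.
- The restriction on coins cannot be dropped. With hidden coins, unbounded fines and incentive compatibility in expectation, a constant ratio is achievable.

## 1 Introduction

Many blockchains certify that a transaction is available before ordering it. Fassman, Kelkar, Marsh and Wu [FKMW26] model the pricing of this step as a bandwidth fee mechanism. Their greedy-route posted-price mechanism satisfies user incentive compatibility (UIC) and single-validator incentive compatibility (1-VIC). It can be run on a stream, without ever revising a route. In the capacity-limited regime it is a $(2k+1)$-approximation to the optimal throughput, up to an additive term [FKMW26, Sections 6.1–6.3].

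The threshold $k$ must exceed the number of faulty validators, so it can be a constant fraction of $m$. A loss of order $k$ is then severe.

**Why capacity is hard to use.** Suppose $k$ validators have very large capacity and the rest have little. Every route needs $k+1$ validators, so the best schedule uses the $k$ large ones together with one small attester. It spends one unit of scarce bandwidth per transaction. A schedule that uses the small validators first spends $2k+1$ units.

With public capacities, the planner could compute the best schedule in advance. With private capacities, validators who profit from work all want to claim to be large. If the stream ends early, a false claim is never exposed. If the stream continues, bandwidth that was wasted early cannot be recovered.

### 1.1 Our Contributions

We call a BFM *public-coin incentive compatible* if it satisfies UIC and 1-VIC for every outcome of its coins. This is universal truthfulness, and it is the relevant notion when the planner's seed is known in advance. A *linear instance* has linear costs and a base fee that covers the reward of one route. Section 3 gives the definitions.

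**Impossibility for streaming mechanisms.** Our main result shows that, when $m-k=\Omega(m)$, no mechanism of this kind improves on greedy-route by more than a logarithmic factor.

**Theorem 1.1 (Lower bound).** *Let $m>k\ge1$. If a public-coin incentive compatible streaming BFM, with any fixed batch size, has ratio $\rho$ on linear instances, then for every $\delta\in(0,1)$,*
$$\rho\ \ge\ \frac{m-k}{m+1}\cdot\frac{(1-\delta)(k+1)}{\ln(k+1)+2/\delta^2}.$$

Taking $\delta=(\ln k)^{-1/3}$ gives $\rho\ge(1-o(1))(1-k/m)\,k/\ln k$. For $m=3k$, this is $(2/3-o(1))\,k/\ln k$. The proof assumes neither posted prices nor symmetry among validators, and it does not use budget feasibility.

**Shuffled-seat posted-price BFM.** The matching mechanism keeps $k+1$ seats and fills them from a randomly ordered list of validators. A validator keeps its seat until it cannot carry the next transaction.

**Theorem 1.2 (Matching mechanism).** *The shuffled-seat mechanism is streaming and public-coin incentive compatible, for arbitrary cost shapes. On capacity-limited instances, which include the linear ones, its ratio is $\bigl(1+O(\frac{\ln\ln k}{\ln k})\bigr)\frac{k}{\ln k}$.*

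The improvement is asymptotic in $k$. For every $k$ and every seed, the mechanism also retains the ratio $2k+1$.

**Hidden coins.** Theorem 1.1 does not extend to incentive compatibility in expectation, which is how [FKMW26] define the notion for randomized mechanisms.

**Theorem 1.3 (Separation).** *For $k\ge11$ and linear instances, there is a streaming BFM with hidden coins and unbounded fines that satisfies UIC and 1-VIC in expectation and has ratio $48$.*

The fines are exponentially large. The theorem marks the boundary of the lower bound and is not a practical proposal.

### 1.2 Additional Related Work and Future Directions

**Fee mechanisms.** Fake-bid injection and the incentive notions come from transaction fee mechanism design [Rou21, CS23]. To our knowledge, $2k+1$ is the best published ratio for an incentive compatible streaming BFM, and no lower bound has been published.

**Machine covering.** Our allocation rule adapts list scheduling, with seats as machines and validators as jobs. Albers, Gálvez and Janke [AGJ21, Theorem 4] show that random-order list scheduling is $(2+o(1))n/\ln n$-competitive for covering $n$ machines. They also show that this analysis of the algorithm is tight within a factor $2+o(1)$. The order of our upper bound, and the reduction to instances with almost $n$ large jobs, come from their work. We add incentives, the heavier load of the source, and the leading constant $1$. Their lower bounds concern algorithms that cannot see future jobs, whereas our planner sees every capacity report at the start.

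**Impartiality and hat guessing.** Incentives force a validator's early workload to be independent of its own capacity, as in Sprumont's division problem [Spr91] and impartial selection [AFPT11]. We count such constraints along the edges of a hypercube, an idea from hat-guessing games [AFG+05, BHKL08]. Our contribution is to combine this count with irrevocable consumption over time. Lower bounds for truthful mechanisms with online items and offline agents also appear in matching [FFL+22].

**Verification.** Theorem 1.3 uses the known principle that rare detection with a large fine deters lies [CESY12]. Dobzinski and Dughmi [DD09] separate universal truthfulness from truthfulness in expectation in auctions.

**Future directions.** We do not determine the best *deterministic* ratio, which for $m\gg k$ lies between $(1-o(1))k/\ln k$ and $2k+1$. Proposition 4.5 settles it for mechanisms that ignore unused capacity. We also leave open the power of hidden coins without fines. Our lower bound does not apply to planners that wait for all bids.

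## 2 Technical Overview

**The lower bound.** We give a set $S$ of validators a huge capacity and the others capacity $C$. Incentives impose two constraints. First, the mechanism cannot pause and resume, since a rejected user could cross the pause with free fake bids. Second, for generic costs, a validator's workload is essentially the same whether it is large or small, until that workload reaches $C$.

The planner can still use each report to steer all the *other* validators. For example, it could exhaust the small validators quickly whenever it sees only $k-1$ large ones. This would allow every large validator to start early when there are $k$ of them.

We defeat such schemes by looking at instances with *more* than $k$ large validators, although these instances are easy in themselves. Suppose the mechanism saves a small validator $i$ for late use when $|S|=k$. It must then also save $i$ when the large set is $S\cup\{i\}$. There, the delayed large validators leave places in the routes that small validators must fill. So even more small validators are saved for late use, and the argument repeats. A weighted sum over all $|S|\ge k$ shows that postponed work grows exponentially as we move back in time. It can grow by a factor of only about $k$, which gives the logarithm.

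**The mechanism.** The seat rule consults a report only to ask whether the next load fits. This gives incentive compatibility for every seed. For throughput, an exchange argument lets us fill the seats one after another. Each large validator fills a seat. The remaining seats are filled by unusually long runs of small validators in the random order.

## 3 Models and Definitions

We use the model of [FKMW26] and make the order of bids explicit. Write $K=k+1$ and $q=2k+1$.

### 3.1 The Bandwidth Fee Game

**Routes.** A route $R$ consists of a source and $k$ other validators, its attesters. It places load $w_i(R)=K$ on the source, $1$ on each attester, and $0$ on everyone else.

**Players.** Validator $i$ has a private capacity $\mathsf{cap}_i$ and incurs cost $c_ig_i(x)$ for load $x$. The scalar $c_i>0$ is private. The shape $g_i$ is public and strictly increasing, with $g_i(0)=0$. Each user has one transaction and a private value for finalizing it.

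**Mechanisms.** Validators first report their types. Bids then arrive in order, and the mechanism sees their amounts but not their owners. It routes or rejects each bid, charges users, and rewards validators. Rewards may be negative. Loads must respect reported capacities. Only finalized bids pay, and none pays more than its amount. In an honest execution, every routed bid is finalized, rewards cover reported costs, and payments cover rewards.

**Strategies and utilities.** Any player may misreport and may insert fake bids, which have no value, anywhere in the stream. A user may delay its real bid but cannot advance it. A validator may skip assigned work. If it completes its work while everyone else is honest, it spends at least its assigned load.

A user's utility is its value, if its real transaction is finalized, minus its payments. A validator's utility is its reward minus its cost and its payments for fake bids. A validator that exceeds its true capacity crashes and gets $-\infty$.

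### 3.2 Incentive Compatibility and Throughput

A BFM is *UIC* (respectively *1-VIC*) if, for all types and every finite sequence of users, no single user (respectively validator) gains by deviating while everyone else is honest. It is *public-coin incentive compatible* if it is a distribution over deterministic BFMs that each satisfy both.

**Definition 3.1 (Streaming).** Fix an integer $B\ge1$, independent of the reports, and cut the bids into consecutive batches of size $B$. A BFM is *streaming* if its routing decisions on each complete batch depend only on its coins, the validators' reports, and the bids up to the end of that batch.

Greedy-route with receipt-time priority has $B=1$, as do both of our mechanisms.

**Benchmark.** Fix a base fee $b>0$ and a reward parameter $0<\tau<b$. A bid is *eligible* if it is at least $b$. As in [FKMW26], $\mathrm{OPT}$ is the largest size $Y$ of a multiset of routes that uses only validators with $c_i<\tau$ and whose loads satisfy $\beta_i\le\mathsf{cap}_i$ and $\tau\sum_i g_i(\beta_i)\le bY$. We exclude the tie $c_i=\tau$, as greedy-route does.

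An instance is *capacity-limited* if
$$\tau\sum_i\bigl(g_i(\beta_i+w_i(R))-g_i(\beta_i)\bigr)\le b \tag{1}$$
whenever adding $R$ to loads $\beta$ respects the capacities. It is *linear* if every $g_i(x)=x$ and $b\ge q\tau$. Linear instances are capacity-limited.

**Definition 3.2 (Ratio).** Let $G$ be the number of bids routed from an infinite stream of eligible bids under honest play. A streaming BFM has *ratio $\rho$* on a class of instances if $\mathbb E[G]\ge\mathrm{OPT}/\rho-\Delta$ for every instance in the class and every such stream, where $\Delta$ does not depend on types or bids.

## 4 Impossibility for Streaming Mechanisms

All instances in this section are linear. Let $C$ be a positive multiple of $B$, and put $H=(m-k)C$ and $M=KH$. We use the bids
$$v_t=b\,(2B)^{H+1-t}\quad(t\le H),\qquad v_t=b\quad(t>H).$$
For a cost vector $\mathbf c\in(0,\tau)^m$ and a set $S\subseteq[m]$, *world $(\mathbf c,S)$* gives capacity $M$ to the validators in $S$ and capacity $C$ to the rest. We write $S+i$ for $S\cup\{i\}$.

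If $|S|=k$, then $\mathrm{OPT}=H$. Indeed, every route uses a validator outside $S$, and routes made of $S$ and one outside attester attain this bound.

### 4.1 Consequences of Incentive Compatibility

Fix a deterministic streaming BFM that satisfies UIC and 1-VIC.

**Lemma 4.1 (No pauses).** *In every world, if a bid $t\le H$ is rejected, then no bid in a later batch is routed.*

*Proof.* Otherwise, let $J$ be the first later batch with a routed bid. Consider the finite input that ends with the batch of $t$, where each user's value equals its bid. User $t$ gets utility zero.

This user can instead put a fake bid $v_t$ in its own position and append bids that reproduce the stream through the end of $J$. It places its real transaction in a routed position of $J$, and all its other bids are fake. Only its bids in $J$ can be routed, so it pays at most $Bv_{t+1}<v_t$. This contradicts UIC. ∎

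For $B=1$, the same proof works for any strictly decreasing sequence of bids.

We suppress $\mathbf c$ from the notation. Let $G^S$ be the number of routed bids among the first $H$. When $|S|=k$, this counts all routed bids, by Lemma 4.1 and $\mathrm{OPT}=H$. For $0\le t\le H$, let $\beta_i^S(t)$ be the load on $i$ from the first $\min(t,G^S)$ routed bids.

If $B$ divides $t$, then $\beta_i^S(t)$ is also the final load of $i$ on the finite input $v_1,\dots,v_t$. This is because either all these bids are routed, or no later bid is.

Call $\mathbf c$ *regular* if, for all $S$, all $i\notin S$, and all multiples $t\le H$ of $B$,
$$\beta_i^{S+i}(t)\le C\quad\Longrightarrow\quad\beta_i^S(t)=\beta_i^{S+i}(t). \tag{2}$$

**Lemma 4.2 (Most costs are regular).** *Let $\Lambda\subset(0,\tau)$ be finite. A uniformly random $\mathbf c\in\Lambda^m$ fails to be regular with probability at most $2(C+1)\,m2^mH/|\Lambda|$.*

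*Proof.* Fix $i$, $S$, $t\ge1$ and the costs of the other validators. On input $v_1,\dots,v_t$, let $x(c)$ and $y(c)$ be the loads of $i$ under the reports $(c,M)$ and $(c,C)$.

Consider two types with costs $c<c'$, loads $\beta,\beta'$ and rewards $r,r'$. Suppose each type has the capacity to carry the other's load. Then 1-VIC gives
$$r-c\beta\ge r'-c\beta',\qquad r'-c'\beta'\ge r-c'\beta.$$
Adding these shows $\beta\ge\beta'$.

Now suppose $c^-<c<c^+$ and $x(c^-)=x(c^+)=w\le C$. Comparing $(c,C)$ with $(c^-,M)$ and with $(c^+,M)$ gives $w\ge y(c)\ge w$. So among the points of $\Lambda$ with $x(c)=w$, only the smallest and the largest can violate (2). There are $C+1$ values of $w$. A union bound over $i$, $S$ and $t$ completes the proof. ∎

Define the *pending work* of validator $i$ by
$$\varphi_i^S(t)=\frac{\min(\beta_i^S(H),C)-\min(\beta_i^S(t),C)}{C}\in[0,1].$$
This measures how many of its first $C$ units are spent after step $t$. It is non-increasing in $t$.

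**Lemma 4.3 (Impartiality).** *If $\mathbf c$ is regular and $i\notin S$, then $|\varphi_i^{S+i}(t)-\varphi_i^S(t)|\le4KB/C$ for all $0\le t\le H$.*

*Proof.* It suffices to show that $\min(\beta_i^{S+i}(t),C)$ and $\beta_i^S(t)$ differ by at most $2KB$ for every $t$.

First let $t$ be a multiple of $B$. If $\beta_i^{S+i}(t)\le C$, the two are equal by (2). Otherwise, let $t_0<t$ be the last multiple of $B$ with $\beta_i^{S+i}(t_0)\le C$. A batch adds at most $KB$ to a load, so (2) gives
$$C\ge\beta_i^S(t)\ge\beta_i^S(t_0)=\beta_i^{S+i}(t_0)>C-KB.$$
The difference is thus at most $KB$ at multiples of $B$. Between consecutive multiples, both quantities are non-decreasing and rise by at most $KB$. ∎

### 4.2 The Throughput Lower Bound

When there are more than $k$ large validators, their pending work forces the total pending work to fall.

**Lemma 4.4.** *If $|S|\ge K$ and $t<H$, then*
$$C\sum_{i\in[m]}\bigl(\varphi_i^S(t)-\varphi_i^S(t+1)\bigr)\ \ge\ \sum_{i\in S}\varphi_i^S(t)-(|S|-K).$$

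*Proof.* If $t\ge G^S$, all pending work is zero and the claim holds. Otherwise, let $V=\{i\in S:\beta_i^S(t)\ge C\}$. Route number $t+1$ has at least $K-|V|$ members outside $V$. Each of them has $\beta_i^S(t)<C$, by the definition of $V$ or by its capacity constraint. Hence the left side is at least $K-|V|$.

Pending work is zero on $V$ and at most one elsewhere, so $\sum_{i\in S}\varphi_i^S(t)\le|S|-|V|$. The right side is therefore at most $K-|V|$. ∎

*Proof of Theorem 1.1.* We first fix the coins and a regular $\mathbf c$. Let $\overline G$ be the average of $G^S$ over the sets of size $k$.

**Weights.** Put
$$D=\delta^{-2},\qquad\lambda=\frac{(1-\delta)K}{m-k},\qquad p=\frac{\lambda}{1+\lambda},\qquad\mu(S)=\frac{\lambda^{|S|-k}}{\binom mk}\quad(|S|\ge k).$$
The sets of size $k$ have total weight one. Passing from size $j\ge k$ to size $j+1$ multiplies the total weight by $\lambda(m-j)/(j+1)\le1-\delta$. Since $k+s\le Ks$ for $s\ge1$ and $\sum_{s\ge1}s(1-\delta)^s\le D$, we obtain
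$$\sum_{|S|\ge K}\mu(S)\,|S|\le KD,\qquad\sum_{|S|\ge K}\mu(S)\,(|S|-K)\le D. \tag{3}$$

**Potential.** Define
$$P(t)=\sum_{|S|\ge k}\mu(S)\sum_{i\notin S}\varphi_i^S(t),\qquad Q(t)=\sum_{|S|\ge K}\mu(S)\sum_{i\in S}\varphi_i^S(t),$$
and let $\Psi(t)=p\,(P(t)+Q(t))$.

The map $(S,i)\mapsto(S+i,i)$ is a bijection from the terms of $P$ to the terms of $Q$, and $\mu(S+i)=\lambda\mu(S)$. Lemma 4.3 and (3) give $|\lambda P(t)-Q(t)|\le\eta$, where $\eta=4K^2BD/C$. Since $\Psi-Q=(\lambda P-Q)/(1+\lambda)$,
$$|\Psi(t)-Q(t)|\le\eta. \tag{4}$$
In particular, $\Psi(0)\le KD+\eta$.

**Decay.** Sum Lemma 4.4 with weights $\mu(S)$. The remaining terms of $P$, those with $|S|=k$, are non-increasing. By (3) and (4),
$$\frac Cp\bigl(\Psi(t)-\Psi(t+1)\bigr)\ \ge\ Q(t)-D\ \ge\ \Psi(t)-D-\eta.$$
Equivalently, $\Psi(t+1)-D-\eta\le(1-p/C)(\Psi(t)-D-\eta)$. Iterating gives
$$\Psi(t)\le D+\eta+KD\,e^{-pt/C}\qquad(0\le t\le H). \tag{5}$$

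**Throughput.** If $|S|=k$, each routed bid uses at least one unit of capacity outside $S$. Thus $\sum_{i\notin S}\varphi_i^S(t)\ge(G^S-t)/C$, and so $\Psi(t)\ge p(\overline G-t)/C$.

Take $t=\lceil(C/p)\ln(KD)\rceil$. If $t\le H$, then (5) gives $\overline G\le t+(C/p)(D+\eta+1)$. If $t>H$, the same bound holds because $\overline G\le H$. Using $\ln D+1\le D$, we conclude that
$$\overline G\le\frac Cp\,(\ln K+2D+\eta)+1. \tag{6}$$

**Averaging.** Choose $\Lambda$ so large that the probability in Lemma 4.2 is at most $1/H$. This choice does not depend on the coins. Draw $\mathbf c\in\Lambda^m$ and a set $S$ of size $k$ uniformly. For each outcome of the coins, irregular cost vectors contribute at most one to the mean of $G^S$.

Averaging over the coins, some fixed world with $|S|=k$ has expected throughput at most $(C/p)(\ln K+2D+\eta)+2$. Therefore
$$\frac{(m-k)C}{\rho}-\Delta\le\frac Cp\,(\ln K+2D+\eta)+2.$$
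Divide by $C$ and let $C\to\infty$, so that $\eta\to0$. This gives $\rho\ge(m-k)p/(\ln K+2D)$. Finally, $(m-k)p=(1-\delta)K/(1+\lambda)$ and $1+\lambda\le(m+1)/(m-k)$. ∎

### 4.3 Mechanisms That Ignore Unused Capacity

Call a deterministic streaming BFM with $B=1$ *oblivious* if its decisions on any prefix of the stream are unchanged when capacities are lowered to values that still cover that prefix's loads. Greedy-route is oblivious, so the next statement shows that its analysis is tight for $m\gg k$.

**Proposition 4.5.** *An oblivious deterministic BFM has ratio at least $(2k+1)(1-k/m)$ on linear instances.*

*Proof.* Suppose the ratio is finite, and fix $t$. Give all validators costs below $\tau$ and a capacity of at least $Kqt$, large enough that $t$ bids are routed. After the $t$-th route, the $k$ least loaded validators carry at most $kqt/m$ in total.

Lower every other capacity to its current load. The mechanism now routes exactly $t$ bids, since afterwards only $k$ validators have capacity left. Combining those $k$ with one other attester per route shows $\mathrm{OPT}\ge qt(1-k/m)$. Let $t\to\infty$. ∎

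## 5 Shuffled-Seat Posted-Price Mechanism

### 5.1 The Mechanism

We keep the posted prices and the budget test of greedy-route. We change how routes are chosen, and we make rewards conditional on attestations as well as source work.

There are $K$ seats. Let $h=\lceil K/2\rceil$. For the $t$-th eligible bid, the *source seat* is the seat $j\in[h]$ with $j\equiv t\pmod h$. Its demand is $d_j(t)=K$, and every other seat has demand $1$.

> **Shuffled-Seat Posted-Price**
>
> **Setup.** Set $\mathsf{cap}_i=0$ whenever $c_i\ge\tau$. List the validators in uniformly random order. All seats start empty, and all loads $\beta_i$ start at zero.
>
> **Allocation.** Reject ineligible bids. For the $t$-th eligible bid:
> 1. Process the seats $j=1,\dots,K$ in turn. While seat $j$ is empty or its occupant $i$ has $\beta_i+d_j(t)>\mathsf{cap}_i$, permanently retire the occupant, if any, and seat the next validator on the list. If none is left, halt.
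> 2. Let $R$ be the route formed by the occupants, with the source taken from the source seat. If (1) fails, halt. Otherwise assign $R$ and update the loads.
>
> Halting rejects the current bid and all later bids.
>
> **Payment.** Each finalized bid pays $b$.
>
> **Reward.** Validator $i$ receives $\tau g_i(\beta_i)$ if every bid whose route contains $i$ is finalized on that route, and zero otherwise.

The mechanism respects capacities and is individually rational. Summing (1) over the assigned routes gives budget feasibility. The seed and the reports determine a sequence of routes $R_1,\dots,R_G$, independent of the bids, and the $t$-th eligible bid receives $R_t$.

### 5.2 Incentive Compatibility

Fix the seed, the number $n$ of honest eligible bids, and the reports of all validators other than $i$. Let $\beta(z)$ be the load of $i$ on the first $\min(n,G)$ routes when it reports capacity $z$ and a cost below $\tau$.

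**Claim 5.1.** *If $z<z'$, then either $\beta(z')=\beta(z)$ or $\beta(z')>z\ge\beta(z)$.*

*Proof.* The two runs agree until $i$, with current load $\beta_i$, faces a demand $d$ such that $z<\beta_i+d\le z'$. If this never happens, the loads agree. Otherwise, $i$ retires with load $\beta_i$ under report $z$. Under report $z'$, either the mechanism halts at this bid, leaving the same load, or the load rises above $z$. ∎

**Lemma 5.2.** *For every seed, the mechanism satisfies UIC and 1-VIC.*

*Proof.* A user is served, at price $b$, exactly when its real bid is among the first $G$ eligible bids. Fake bids and delays cannot improve its position. Its bid amount matters only for eligibility. This gives UIC.

Now let validator $i$ have true type $(c^*,z^*)$. Its honest utility is non-negative. We treat the components of a deviation in turn.

*Dissemination and cost.* Skipping work forfeits the reward. Completing work beyond $z^*$ causes a crash. If $c^*\ge\tau$, or if the reported cost is at least $\tau$, the utility is at most zero. We may therefore assume that both costs are below $\tau$, that all routed bids are finalized, and that the assigned load is at most $z^*$.

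*Fake bids.* Let $z$ be the reported capacity, and suppose fake bids cause $f$ more routes to be used. At most $\min(n,G)$ honest bids are routed, so $i$ pays at least $bf$. By (1), the extra routes raise its reward by at most $bf$, and they do not lower its cost. Its utility is thus at most $(\tau-c^*)g_i(\beta(z))$, where $\beta(z)\le z^*$.

*Capacity.* If $z<z^*$, Claim 5.1 gives $\beta(z)\le\beta(z^*)$. If $z>z^*$, the claim and $\beta(z)\le z^*$ give $\beta(z)=\beta(z^*)$. In both cases the deviation earns at most the honest utility $(\tau-c^*)g_i(\beta(z^*))$. ∎

### 5.3 Approximation in the Capacity-Limited Regime

The next theorem and Lemma 5.2 together prove Theorem 1.2.

**Theorem 5.3.** *On a capacity-limited instance, $G\ge(\mathrm{OPT}-km)/(2k+1)$ for every seed. For sufficiently large $k$, with probability $1-O(\ln^{-3}k)$,*
$$G\ \ge\ \frac{\ln k-7\ln\ln k}{k}\,(\mathrm{OPT}-2km).$$

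We use two standard facts.

- If balls are thrown independently into bins, then two increasing events, or two decreasing events, about the sets of balls in two different bins are non-positively correlated [DR98]. A count of such events over distinct bins, with mean $\nu$, therefore has variance at most $\nu$. By Chebyshev's inequality, it is at least $\nu/2$ with probability at least $1-4/\nu$.
- The Paley–Zygmund inequality states that $\Pr[X\ge(1-\varepsilon)\mathbb EX]\ge\varepsilon^2(\mathbb EX)^2/\mathbb E[X^2]$ for $X\ge0$ and $\varepsilon\in(0,1)$.

*Proof.* Test (1) never fails, so the mechanism halts only when the list runs out. Define the *size* of validator $i$ as $y_i=\max(\lfloor\mathsf{cap}_i\rfloor-k,0)$. A retired validator has load at least $y_i$.

At the halt, at most $k$ validators have not retired. Every route of an optimal allocation thus contains a retired validator, so $\mathrm{OPT}\le qG+km$. This is the first claim.

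For the second, let $Y=\mathrm{OPT}-km$. The claim is trivial if $Y<k^2$, so assume $Y\ge k^2$. Put
$$a=\frac{\ln k-6\ln\ln k}{k},\qquad T=\Bigl\lfloor\Bigl(1-\frac1{\ln k}\Bigr)aY\Bigr\rfloor.$$
For large $k$, we have $T\ge(\ln k-7\ln\ln k)Y/k\ge k$. We bound $\Pr[G\ge T]$ from below.

**Step 1: Filling the seats one at a time.** A sequence of validators *covers* seat $j$ if, seated there in order under the retirement rule, it meets that seat's demands for bids $1,\dots,T$. A cover is *minimal* if no proper prefix of it is a cover.

Consider the following *cutting procedure*. Remove the shortest prefix of the random list that covers seat $1$. From the remainder, remove the shortest prefix that covers seat $2$, and so on. The procedure succeeds if it covers all $K$ seats.

Its success probability equals $\Pr[G\ge T]$. To see this, fix disjoint minimal covers $\sigma_1,\dots,\sigma_K$ of total length $N$. The procedure produces them exactly when the list starts with their concatenation. The covers also determine when each seat asks for a new occupant. So the mechanism produces them during the first $T$ bids exactly when the list starts with one particular interleaving. Both events have probability $(m-N)!/m!$. Summing over all tuples proves the equality.

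**Step 2: Reducing to a few missing seats.** Over $T$ bids, a seat $j>h$ has total demand $T$. A seat $j\le h$ has total demand at most $T+k(T/h+1)\le4T$. A sequence covers a seat whenever its total size is at least the seat's total demand. Otherwise all its members would retire while carrying less than that demand in total.

Call a validator *large* if $y_i\ge4T$, and *small* otherwise. Let $\ell$ be the number of large validators. If the procedure fails, it reads the whole list, and each large validator ends a cover. So it always succeeds when $\ell\ge K$.

Assume $r=K-\ell\ge1$, and let $W$ be the total size of the small validators. Every route contains at least $r$ small validators, so
$$W\ge r\cdot\mathrm{OPT}-km\ge rY.$$
If the procedure fails, it splits the list into at most $K$ pieces, counting the unfinished one. The small validators in each piece have total size below $8T$. Failure therefore implies $rY\le W<8KT$, and hence $r<9\ln k$. We may assume $1\le r<9\ln k$.

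**Step 3: Long runs of small validators.** Generate the list by sorting independent uniform labels in $[0,1]$. Fix $\lfloor1/(3a)\rfloor$ disjoint intervals of length $a$ in $[2/3,1]$. Since $\ell\ge k-9\ln k$, Chebyshev's inequality shows that, with probability $1-O(1/k)$, at least $h$ large validators have labels below $2/3$.

Call an interval *free* if it contains no large validator. This has probability at least $(1-a)^k=(1-o(1))(\ln^6k)/k$. The expected number of free intervals is at least $\frac14\ln^5k$. With probability $1-O(\ln^{-5}k)$, there are at least $\frac18\ln^5k$ of them.

Condition on labels of the large validators for which both events hold. Let $X$ be the total size of the small validators in a given free interval. Then $\mathbb EX=aW\ge aY\ge T$, and
$$\operatorname{Var}X\le a\sum_{i\text{ small}}y_i^2\le4T\cdot aW\le4(\mathbb EX)^2.$$
Paley–Zygmund with $\varepsilon=1/\ln k$ gives $\Pr[X\ge T]\ge1/(5\ln^2k)$.

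Call a free interval *good* if $X\ge T$. The expected number of good intervals is at least $\frac1{40}\ln^3k$. With probability $1-O(\ln^{-3}k)$, there are at least $\frac1{80}\ln^3k\ge r$ of them.

Suppose the procedure fails although all these events hold. Seats $1,\dots,h$ are covered before label $2/3$, and every later seat has total demand $T$. So a cover ends inside each good interval, at a small validator. Another cover ends at each large validator. This gives at least $r+\ell=K$ covers, a contradiction. ∎

## 6 Hidden Coins

We now prove Theorem 1.3. Instances are linear, $k\ge11$, and validators report before the coins are drawn.

### 6.1 The Mechanism

Eligibility, payments and rewards are as in Section 5, with one addition. Let $L=m\binom{m-1}{k}$ be the number of routes. If $n$ eligible bids are received, a source whose assigned bid is not finalized pays a fine of $2bnL^n$. A fair coin selects one of two branches.

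> **Audit branch.** Give successive eligible bids independent, uniformly random routes. Halt at the first route that would exceed a reported capacity.
>
> **Main branch.** As a warm-up, route the first $K$ eligible bids by the seat rule with a fixed list, halting if it halts. Let $s_i=\max(\lfloor\mathsf{cap}_i/(3K)\rfloor-1,0)$. Then run rounds $e=1,2,\dots$
>
> The *balance* of $i$ in round $e$ is $\min(s_i,3e)$ minus the number of earlier rounds in which $i$ served. If fewer than $K$ balances are positive, halt. Otherwise the $K$ validators with the largest balances serve the next $K$ eligible bids, with ties broken by index. Each is the source once, in uniformly random order.

The warm-up and each round add less than $3K$ to any load, so capacities are respected. If $K$ validators have $s_i\ge1$, none of them retires during the warm-up. Hence the warm-up finishes whenever round $1$ can be played. Budget feasibility follows from $b\ge q\tau$.

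### 6.2 Incentive Compatibility

**Lemma 6.1.** *The mechanism satisfies UIC and 1-VIC in expectation.*

*Proof.* For fixed coins, the route sequence is independent of the bids. So the arguments of Lemma 5.2 for UIC, dissemination, cost and fake bids apply to each outcome. Define $n$ and $\beta(z)$ as before, and let $c^*<\tau$. A report $z$ earns at most $(\tau-c^*)\beta(z)\le bn$ when $\beta(z)\le z^*$, and at most zero otherwise. Claim 5.1 holds for the warm-up and, by the same comparison of runs, for the audit branch.

*Underreporting.* It remains to show that the expected load from the rounds is non-decreasing in $s_i$. Compare a high and a low value of $s_i$. We claim that, while the low run continues, every validator's balance is at least as large in the high run.

The increment $\min(s_i,3e)-\min(s_i,3e-3)$ is non-decreasing in $s_i$, so increments preserve the claim. Service could break it only if some validator $j$ has equal balances in the two runs and serves only in the high run. But then $K$ validators rank ahead of $j$ in the low run. They also rank ahead of it in the high run, a contradiction.

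So the high run plays every round that the low run plays. Each $j\ne i$ has the same increments in both runs, and therefore has served no more often in the high run. The total service is the same, so $i$ has served at least as often after every round. Each bid of a round gives each member expected load $q/K$. Expected loads within a round thus interpolate linearly, and the comparison holds for every $n$.

*Overreporting.* Let $z>z^*$, and let $s$ and $s'$ be the values of $s_i$ under $z^*$ and $z$. There are two cases.

**Case 1: Under report $z$, the main branch begins a round $e$ with $\min(s',3e)>s$ within the first $n$ bids.** Then $n>Ke$. Put $u=3(s+2)$. Since $s+1\le\min(s',3e)$ and $K\ge12$,
$$z^*<Ku\le z,\qquad u\le9e+3\le Ke<n.$$
From each of the first $e$ rounds, choose $k$ members other than $i$, and let them attest up to $K$ routes with source $i$. This yields $u$ routes with source $i$. Each $j\ne i$ carries at most $Ks_j$, so all reported capacities are respected.

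With probability at least $L^{-n}/2$, the audit branch is selected and starts with these routes. Validator $i$ then crashes or is fined at least $2bnL^n$. Its expected utility is at most $bn-bn=0$.

**Case 2: There is no such round.** Fix coins for which $\beta(z)\le z^*$. By Claim 5.1, the audit load or warm-up load equals its truthful value. Every round begun under report $z$ within $n$ bids has the same balances under report $z^*$, so it is played identically. Hence $\beta(z)\le\beta(z^*)$, and the deviation gains nothing. ∎

### 6.3 Approximation

**Lemma 6.2.** *In the main branch, $\mathrm{OPT}\le24G+6K(m+4)$.*

*Proof.* Let $E$ be the first round with fewer than $K$ positive balances, so $G\ge K(E-1)$. Call $i$ *rich* if $s_i\ge3E$, and *poor* otherwise. A rich validator has balance above $2e$ in every round $e\le E$. So the number of rich validators is $K-r$ for some $r\ge1$. Let $W=\sum_{i\text{ poor}}s_i$.

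If all rich validators serve in round $e$, then exactly $r$ poor ones serve. Otherwise, every serving validator has balance above $2e$, and hence $e<s_i/2$. The total service of poor validators is therefore at most $rE+W/2$.

In round $E$, a validator with zero balance has served exactly $s_i$ times. Fewer than $r$ poor validators have positive balance, and each has $s_i<3E$. It follows that $W\le rE+W/2+3rE$, so $W\le8rE$.

Every route uses at least $r$ poor validators, whose capacities sum to at most $3K(W+2m)$. Hence $\mathrm{OPT}\le24KE+6Km\le24G+6K(m+4)$. ∎

The main branch has probability $1/2$, so Lemmas 6.1 and 6.2 prove Theorem 1.3.
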